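# Recovery Thresholds for Coded Matrix Multiplication from a Weighted Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Fahim, Haddadpour, Jeong, Cadambe and Grover showed that the product of two $N\times N$ matrices can be recovered from any $2m-1$ of $P$ workers, each storing a $1/m$ fraction of both. Here $m$ divides $N$, $P\ge 2m-1$, and the field has more than $P$ elements. We prove this in one line of algebra, by writing the product as a weighted sum of the workers' outputs. Under the corresponding assumptions, the same computation gives their systematic code and all their thresholds for products of $n$ matrices, with no induction and no distinction between even and odd $n$. The thresholds are known, and only the proofs are at issue. For two matrices our argument is the transpose of the usual interpolation proof, and the saving is small. For $n$ matrices it replaces both appendices of their paper by a paragraph.

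## I. Introduction

A distributed computation that waits for every worker is as slow as its slowest worker. Coded computation adds redundancy so that any $k$ workers suffice, and $k$ is called the recovery threshold. When each worker stores a $1/m$ fraction of two matrices, Polynomial codes [2] achieve $k=m^2$. The main theorem of Dutta et al. [1] lowers this to $2m-1$, using MatDot codes. Yu, Maddah-Ali and Avestimehr [3] proved that $2m-1$ is optimal among linear codes with the same splitting of the inputs.

The proof in [1], also followed in recent accounts such as [4], encodes the inputs as matrix polynomials, interpolates their product, and reads off a coefficient. The extension to $n$ matrices, which Section VI of [1] presents as its main result, is considerably longer. Fan, Saldivia, Soto and Li [5] later extended it to arbitrary grids of blocks.

This note obtains all of these thresholds from the invertibility of a Vandermonde matrix.

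- Section III proves the threshold $2m-1$, which is [1, Theorem 1].
- Section IV proves the systematic version, [1, Theorem 2], by changing the right-hand side of one linear system.
- Section V proves the threshold of [5] using a single encoding rule: multiply each block by $x$ raised to its column label minus its row label. Theorems 3–6 of [1] follow by substitution.

The ingredients have precedents. Exponents of opposite sign on the summation index appear in [6] and [7]. Mital, Ling and Gündüz [7] recover the product by averaging over a full group of roots of unity, and our weights make an arbitrary set of points imitate that average. Fahim and Cadambe [8] decode a variant of MatDot by interpolation followed by quadrature. Weighted-sum decoding is part of the definition of a linear code in [3], and Jeong et al. [9] express it as a decomposition of the identity matrix. Mixed-radix exponents, with the largest place values on the two outer indices, are already in [1].

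Statement numbers for [1] refer to its 2018 arXiv text.

## II. System Model and Problem Statement

### A. System model

We use the model of [1]. A *master node* encodes the inputs and distributes them to $P$ *worker nodes*. Each worker computes on what it receives. A *fusion node* sees the outputs of only some of the workers.

**Definition 1.** A code *achieves recovery threshold* $k\le P$ if, for every input and every set $S$ of $k$ workers, the fusion node obtains the correct result from the outputs of $S$.

A code that achieves $k$ also achieves every larger value up to $P$.

### B. Problem statement

The inputs are $N\times N$ matrices over a field $\mathbb F$ with $|\mathbb F|>P$, and the result is their product. A worker may receive $N^2/m$ symbols per input. As $N\to\infty$ with the other parameters fixed, the work of the master and fusion nodes must be negligible compared with that of a worker. As in [1], workers multiply matrices by the schoolbook method.

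Since $|\mathbb F|>P$, we can fix distinct **nonzero** elements $x_1,\dots,x_P$ of $\mathbb F$. We use one standard fact about them.

**Lemma 1.** *For a set $S$ of workers and a set $E$ of $|S|$ consecutive integers, the matrix $(x_r^{\,d})_{d\in E,\,r\in S}$ is invertible.*

*Proof.* Dividing column $r$ by $x_r^{\min E}$ gives a Vandermonde matrix on distinct points. ∎

## III. Decoding by a Weighted Sum

### A. Motivating example and main theorem

**Example 1** ($m=2$, $k=3$). Take $\mathbb F=\mathbb Q$ and $x_r=r$. Split $\mathbf A$ into two column-blocks and $\mathbf B$ into two row-blocks. Worker $r$ computes
$$
\mathbf Y_r=(\mathbf A_0+r\mathbf A_1)(\mathbf B_0+r^{-1}\mathbf B_1)=\mathbf{AB}+r\,\mathbf A_1\mathbf B_0+r^{-1}\mathbf A_0\mathbf B_1 .
$$
If workers $1,2,4$ finish, then $\mathbf{AB}=-2\mathbf Y_1+5\mathbf Y_2-2\mathbf Y_4$. Indeed, these weights sum to $1$ and cancel both $r$ and $r^{-1}$. ∎

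**Theorem 1.** *Let $m$ divide $N$, and let $|\mathbb F|>P\ge 2m-1$. For the problem of Section II with two inputs, recovery threshold $2m-1$ is achievable.*

**Construction 1.**

**Splitting of input matrices:** Cut $\mathbf A$ into equal column-blocks $\mathbf A_0,\dots,\mathbf A_{m-1}$ and $\mathbf B$ into equal row-blocks $\mathbf B_0,\dots,\mathbf B_{m-1}$.

**Master node (encoding):** Send $\sum_i \mathbf A_i x_r^{\,i}$ and $\sum_j \mathbf B_j x_r^{-j}$ to worker $r$. Each has $N^2/m$ entries.

**Worker nodes:** Worker $r$ returns the product $\mathbf Y_r$ of these two matrices.

**Fusion node (decoding):** Given a set $S$ of $2m-1$ workers, output $\sum_{r\in S}w_r\mathbf Y_r$, where the scalars $w_r$ solve
$$
\sum_{r\in S}w_r x_r^{\,d}=\begin{cases}1,& d=0,\\ 0,& 0<|d|<m.\end{cases}\tag{1}
$$

*Proof of Theorem 1.* The weights exist by Lemma 1, and
$$
\sum_{r\in S}w_r\mathbf Y_r=\sum_{i,j}\mathbf A_i\mathbf B_j\sum_{r\in S}w_r x_r^{\,i-j}=\sum_i\mathbf A_i\mathbf B_i=\mathbf{AB}.
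$$
The cost requirement is checked next. ∎

### B. Complexity analysis

Encoding takes $O(PN^2)$ operations. Decoding takes $O(m^3)$ operations to solve (1) and $O(mN^2)$ to form the sum. Each worker performs $\Theta(N^3/m)$ operations, which dominates both as $N\to\infty$.

### C. How does this differ from interpolation?

Multiplying the second matrix sent to worker $r$ by $x_r^{m-1}$ gives exactly the MatDot code. The difference lies in the decoder and its justification. The proof in [1] recovers $2m-1$ matrix coefficients and discards all but one. Its decoding bound, $O(N^2m\log^2m)$, cites a fast interpolation algorithm.

Here the only equations to be solved are the scalar equations (1), which do not involve the inputs. No matrix polynomial is reconstructed, and Gaussian elimination already gives the bound $O(mN^2)$.

## IV. Systematic Code Construction

Following [1], call a code *systematic* if worker $r$ returns $\mathbf A_{r-1}\mathbf B_{r-1}$ for $r=1,\dots,m$.

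**Theorem 2.** *Under the assumptions of Theorem 1, a systematic code achieves recovery threshold $2m-1$.*

*Proof.* By Lemma 1 there are blocks $\mathbf A'_i$ and $\mathbf B'_j$, for $0\le i,j<m$, such that
$$
\sum_i\mathbf A'_i x_r^{\,i}=\mathbf A_{r-1},\qquad \sum_j\mathbf B'_j x_r^{-j}=\mathbf B_{r-1}\qquad(r=1,\dots,m).
$$
Encode these blocks as in Construction 1. The resulting code is systematic. Replace the right-hand side of (1) by $\sum_{r=1}^m x_r^{\,d}$ for every $|d|<m$. Since $\mathbf Y_r=\sum_{i,j}\mathbf A'_i\mathbf B'_j x_r^{\,i-j}$, the new weights give
$$
\sum_{r\in S}w_r\mathbf Y_r=\sum_{r=1}^m\mathbf Y_r=\mathbf{AB}.
$$
Finding the primed blocks and decoding each take $O(mN^2)$ operations. ∎

## V. Multiplying More Than Two Matrices

### A. Codes for $n$-matrix multiplication

We now compute $\mathbf C=\mathbf D^{(1)}\cdots\mathbf D^{(n)}$, where $n\ge2$ and all factors are $N\times N$. The threshold below is that of [5, Theorem 1], as reported in [10].

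**Theorem 3.** *Let $p_0,\dots,p_n$ be positive divisors of $N$, and put*
$$
M=p_1\cdots p_{n-1},\qquad K=p_0p_nM+M-1 .
$$
*If $|\mathbb F|>P\ge K$, then recovery threshold $K$ is achievable. Each worker receives $N^2/(p_{\ell-1}p_\ell)$ symbols for $\mathbf D^{(\ell)}$ and returns $N^2/(p_0p_n)$ symbols.*

**Example 2** ($n=3$, $(p_0,\dots,p_3)=(1,2,1,2)$, $K=5$). To compute $\mathbf{ABG}$, split $\mathbf A,\mathbf B$ as in Example 1 and split $\mathbf G$ into two column-blocks. The worker with point $x$ returns
$$
(\mathbf A_0+\mathbf A_1x)(\mathbf B_0+\mathbf B_1x^{-1})(\mathbf G_0+\mathbf G_1x^2).
$$
Only the five exponents $-1,\dots,3$ occur. Weights that select exponent $0$ give $\mathbf{ABG}_0$, and weights that select exponent $2$ give $\mathbf{ABG}_1$. ∎

**Construction 2.**

**Splitting of input matrices:** Cut $\mathbf D^{(\ell)}$ into a $p_{\ell-1}\times p_\ell$ grid of equal blocks. Define
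$$
L_0=-p_nM\cdot\{0,\dots,p_0-1\},\qquad L_\ell=p_1\cdots p_{\ell-1}\cdot\{0,\dots,p_\ell-1\}\quad(1\le\ell\le n),
$$
where the empty product is $1$. Label the block rows of $\mathbf D^{(\ell)}$ by $L_{\ell-1}$ and its block columns by $L_\ell$, in the listed order. The blocks of $\mathbf C$ are then labelled by $L_0\times L_n$.

**Master node (encoding):** For each $\ell$, send worker $r$ the matrix
$$
\sum_{i\in L_{\ell-1},\ j\in L_\ell}\mathbf D^{(\ell)}_{i,j}\,x_r^{\,j-i}.
$$

**Worker nodes:** Worker $r$ returns the product $\mathbf Y_r$ of its $n$ matrices, in order.

**Fusion node (decoding):** Let $S$ be a set of $K$ workers, and let $E$ consist of the $K$ integers $d$ with $-M<d<p_0p_nM$. For each $(a,b)\in L_0\times L_n$, output $\sum_{r\in S}w_r\mathbf Y_r$ as block $(a,b)$. The weights, given by Lemma 1, make $\sum_{r\in S}w_rx_r^{\,d}$ equal to $1$ at $d=b-a$ and $0$ elsewhere on $E$.

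*Proof of Theorem 3.* Expanding the product, $\mathbf Y_r$ is the sum of all terms
$$
\mathbf D^{(1)}_{a',j_1}\mathbf D^{(2)}_{i_1,j_2}\cdots\mathbf D^{(n)}_{i_{n-1},b'}\;x_r^{\,(b'-a')+(J-I)},
$$
where $(a',b')\in L_0\times L_n$ and $i_\ell,j_\ell\in L_\ell$, and where $I=\sum_{\ell=1}^{n-1} i_\ell$ and $J=\sum_{\ell=1}^{n-1} j_\ell$. By uniqueness of mixed-radix expansions:

- $I$ and $J$ lie in $\{0,\dots,M-1\}$ and determine their summands;
- $b'-a'$ lies in $\{0,M,\dots,(p_0p_n-1)M\}$ and determines $(a',b')$.

Every exponent therefore lies in $E$. Since $|J-I|<M$, an exponent equals $b-a$ exactly when $I=J$ and $b'-a'=b-a$. That is, $i_\ell=j_\ell$ for all $\ell$, and $(a',b')=(a,b)$. The weights keep precisely these terms, and their sum is $\mathbf C_{a,b}$ by block multiplication. ∎

### B. Complexity analysis

Apart from scalar computations that do not depend on $N$, encoding takes $O(nPN^2)$ operations and decoding takes $O(KN^2)$. For fixed $n,p_0,\dots,p_n$, each worker performs $\Theta(N^3)$ operations. So the cost requirement holds.

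### C. The remaining thresholds of [1]

Let $m=st$, where $s$ and $t$ divide $N$, and take $(p_0,p_1,p_2,\dots)=(t,s,t,\dots)$. Each worker receives $N^2/m$ symbols per input. Whenever $|\mathbb F|>P\ge K$, Theorem 3 gives the threshold
$$
K=\begin{cases}s^{n/2}t^{n/2+1}+s^{n/2}t^{n/2-1}-1,& n\text{ even},\\[2pt] m^{(n+1)/2}+m^{(n-1)/2}-1,& n\text{ odd}.\end{cases}
$$
This is [1, Theorem 6], and it implies the other three theorems.

- **[1, Theorem 5]** asserts the threshold $K+(t-1)(M-1)$, which is at least $K$.
- **[1, Theorem 4]** is the case $s=m$, $t=1$. Then $K=2m^{n/2}-1$ for even $n$, and $K=(m+1)m^{\lfloor n/2\rfloor}-1$ for odd $n$.
- **[1, Theorem 3]**, on PolyDot codes, asserts the threshold $t^2(2s-1)$ for $n=2$, with $O(N^2/t^2)$ symbols returned per worker. Our workers return $N^2/t^2$ symbols, and $t^2(2s-1)=K+(s-1)(t^2-1)\ge K$.

## VI. Discussion

All six theorems of [1] now follow from Lemma 1, but the simplification is uneven.

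For Theorem 1, the known proof is already only a few lines long. Ours drops the matrix polynomials, the unwanted coefficients and the fast interpolation algorithm. It still rests on the same Vandermonde matrix, applied from the other side. We have not found a proof by a different and simpler principle, and we claim only this modest economy.

For $n$ matrices the saving over [1] is substantial. There, Theorem 4 takes two lemmas on polynomial coefficients, two further claims, and separate arguments for even and odd $n$. Theorem 5 takes a second appendix, written out for even $n$, and Theorem 6 is given by a substitution with no separate proof. With signed labels, all three reduce to the fact that the only multiple of $M$ strictly between $-M$ and $M$ is zero. We know [5] through the account in [10] and have not compared our proof with the one given there.
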